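# Measuring collections in a three-sorted fragment of set theory: a decidability threshold at one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-sorted fragment $\mathrm{3LQST}_0^R$ of Cantone and Nicolosi-Asmundo has a small model property. We ask whether small models can also reproduce the sizes of the collections in a given finite model, where size is the $p$-biased product measure $\mu_p$, $0<p<1$. For rational $p<1/2$ they can, up to any prescribed additive error and with a computable bound. Hence the supremum of $\mu_p(A)$ over the finite models of a formula can be computed to any precision. For every $p\ge 1/2$, including the uniform measure, and every $0<\varepsilon<1/2$, no algorithm distinguishes formulae whose supremum is at most $\varepsilon$ from those whose supremum is at least $1-\varepsilon$. Prefixes of two set quantifiers suffice for this. With prefixes of one set quantifier, approximation is possible for every rational $p$. It is also possible for formulae without finite enumerations, provided that $p$ is rational and $1/(1-p)$ is not an integer.

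**Keywords:** computable set theory, small model property, intersecting families, undecidability.

## 1 Introduction

Stratified syllogistics are the many-sorted languages of computable set theory. Their variables range over a universe, over its subsets, over collections of its subsets, and so on. Ferro and Omodeo [9] solved the decision problem for a language with two sorts, and Cantone and Cutello [1] for one with three. Cantone and Nicolosi-Asmundo then studied quantified languages [2, 3, 4]. Their fragment $\mathrm{3LQST}_0^R$ [4] has finite enumerations $\{x_1,\dots,x_k\}$ and restricted quantifiers over individuals and sets. Each of its satisfiable formulae has a model of computably bounded size.

This language can state many conditions of extremal set theory. It can say that a collection is intersecting, that any three of its members share two points, or that any two share an edge of a hypergraph in which prescribed configurations are forbidden. For such conditions, what one usually wants to know is how large the collection can be. The small model construction of [4] does not tell us, since it retains only a negligible part of the powerset of a large universe.

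We measure size by the product measure $\mu_p$, under which each individual belongs to a set with probability $p$. In particular, $\mu_{1/2}(A)=|A|/2^{|D|}$ over a finite universe $D$. Let $\mathrm{ex}_p(\psi,A)$ be the supremum of $\mu_p(A)$ over the finite models of $\psi$. Exact constraints on measures lead at once to Hilbert's tenth problem (Remark 2.2), so we ask whether this number can be *approximated*.

In this paper we answer that question for $\mathrm{3LQST}_0^R$ at every rational $p\in(0,1)$. Call the greatest length of a prefix of set quantifiers in a formula its *width*. We prove that

> for $m\ge 1$, an algorithm approximating $\mathrm{ex}_p$ on the formulae of width at most $m$ exists if and only if $p<1/2$ or $m=1$.

The positive half comes from a small model property which approximately preserves the measures of all collections at once (Theorem 5.1). Width one includes the set formers, powerset operators and unordered Cartesian products of [4]. In the negative half, one cannot even separate values close to $0$ from values close to $1$ (Theorem 5.4).

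We also show that formulae without finite enumerations admit approximation whenever $p$ is rational and $1/(1-p)$ is not an integer. At $p=3/5$, for instance, the operator added in [4] turns a solvable problem into an unsolvable one.

The closest predecessors of the positive half are the theorems of Dinur and Friedgut [6] and of Friedgut and Regev [11]. By the latter, for $p<1/2$ an intersecting family is almost contained in an intersecting family that depends on boundedly many points. We combine their methods with the relativization of [4] to handle arbitrary formulae, whose constraints need not be monotone and may involve relations on the individuals.

On the negative side, Hatami and Norine [13] proved that inequalities between graph homomorphism densities are undecidable, and Li and Liu [16] did the same for exact questions about Turán densities. In both settings the optimum can still be approximated by sampling. Here approximation itself is impossible.

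Our reduction uses size to force existence. If a collection has non-negligible measure and any two of its members share an edge of a hypergraph of suitable uniformity, then the hypergraph has a cycle. For $p\ge1/2$ it need not have a short one, and a universal formula can make long cycles carry a computation. Our bound for hypergraphs without cycles is close in spirit to recent concentration arguments of Gillott [12] and Keevash [14] for families intersecting in arithmetic progressions. We prove it directly, using a coupling of the kind introduced by Marton [17].

Section 2 recalls the language and states the problem. Section 3 develops the relativization needed for small models, and Section 4 the facts about intersecting collections needed for undecidability. Section 5 proves the main theorems. Section 6 lists some remaining questions.

## 2 The language $\mathrm{3LQST}_0^R$ and the measure of a collection

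The language has individual variables $x,y,z,\dots$, set variables $X,Y,Z,\dots$, and collection variables $A,B,\dots$. An interpretation $\mathcal M=(D,M)$ has a nonempty universe $D$ and assigns values $Mx\in D$, $MX\subseteq D$ and $MA\subseteq\mathrm{pow}(D)$. Set quantifiers range over all of $\mathrm{pow}(D)$. Formulae are built from the following components.

- *Atoms of level 0:* $x=y$, $\ x\in X$, $\ \{x_1,\dots,x_k\}=X$, $\ \{x_1,\dots,x_k\}\in A$.
- *Atoms of level 1:* $X=Y$, $\ X\in A$.
- *Universal formulae of level 0:* $(\forall z_1)\dots(\forall z_n)\varphi_0$, where $\varphi_0$ is a propositional combination of atoms of level 0.
- *Universal formulae of level 1:* $(\forall Z_1)\dots(\forall Z_m)\varphi_1$, where $\varphi_1$ is a propositional combination of atoms and universal formulae of level 0.

In the last case, every $(\forall z_1)\dots(\forall z_n)\varphi_0$ inside $\varphi_1$ must be *linked* in the sense of [4]. This means that

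$$\neg\varphi_0\rightarrow\bigwedge_{i=1}^n\bigwedge_{j=1}^m z_i\in Z_j \tag{1}$$

is valid. A *formula* is a propositional combination of these four kinds of components. Its *width* is the largest $m$ occurring in it, or $0$ if it has no set quantifiers.

A *normalized conjunction* is a conjunction of atoms, negated atoms and universal formulae in which no variable is both free and bound. As in [4, §4.1], we can repeatedly take disjunctive normal forms and replace the bound variables of negated universal formulae by fresh free variables. This turns any $\psi$ into finitely many normalized conjunctions. After forgetting the fresh variables, their models are exactly the models of $\psi$. The process does not increase the width or introduce enumerations.

### 2.1 Extremal measures

Throughout, $0<p<1$. For finite $D$ and $\mathcal A\subseteq\mathrm{pow}(D)$, put

$$\mu_p(\mathcal A)=\sum_{S\in\mathcal A}p^{|S|}(1-p)^{|D|-|S|}.$$

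Random subsets have law $\mu_p$ unless we say otherwise. With the convention $\sup\emptyset=0$, define

$$\mathrm{ex}_p(\psi,A)=\sup\{\mu_p(MA):(D,M)\models\psi,\ D\text{ finite}\}.$$

We say that $\mathrm{ex}_p$ is *approximable* on a class of formulae if there is an algorithm which, given $\psi$ in the class, $A$, and a rational $\varepsilon>0$, returns a rational within $\varepsilon$ of $\mathrm{ex}_p(\psi,A)$.

**Definition 2.1.** A formula $\psi$ is *$p$-tame* if at least one of the following holds:

1. $p<1/2$;
2. $\psi$ has width at most one;
3. $\psi$ has no finite enumerations and $1/(1-p)$ is not an integer.

**Remark 2.2.** If equalities $\mu_p(A)=\mu_p(B)$ are allowed, finite satisfiability is undecidable already at width one. Indeed, for disjoint $X,Y$, the unordered product $X\otimes Y=\{\{x,y\}:x\in X,\ y\in Y\}$ is definable at width one [4, §5] and has measure $|X||Y|\,p^2(1-p)^{|D|-2}$. Comparing such products, some with a singleton factor, expresses equality and multiplication of cardinalities. Disjoint union expresses addition. This is a familiar way of encoding Diophantine equations; see [5].

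## 3 Relativized interpretations

Fix a rational $p$. Let $h\ge2$ be the least integer with $h(1-p)>1$, and put $\bar p=1-1/h$. Thus $p<\bar p$, and $h=2$ when $p<1/2$. All universes in this section are finite.

In [4], a subset $U$ of the small universe $J$ inherits its memberships in collections either from itself or from the value of a set variable. We also let it inherit them from a random extension $U\cup W$, with $W\subseteq D\setminus J$. To do so we must control how such extensions intersect outside $J$.

### 3.1 Large fibres

For an upward closed $\mathcal F\subseteq\mathrm{pow}(E)$, let $I_q(\mathcal F)$ be the expected number of points whose insertion or deletion changes whether a $\mu_q$-random set belongs to $\mathcal F$. We use two known results.

- *The Margulis–Russo formula* [18, §8.4]: $\frac{d}{dq}\mu_q(\mathcal F)=I_q(\mathcal F)$.
- *Friedgut's theorem* [10; 18, §10.3]: there is an absolute constant $C$ with the following property. If $0<\lambda\le q\le1-\lambda$, $I\ge\max(1,I_q(\mathcal F))$ and $0<\eta\le1$, then $\mu_q(\mathcal F\mathbin\triangle\mathcal F')\le\eta$ for some $\mathcal F'$ in which membership depends on at most $\lambda^{-CI/\eta}$ points.

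Call $\mathcal W\subseteq\mathrm{pow}(E)$ *large* if its upward closure has $\mu_{\bar p}$-measure greater than $1-1/h$. The next two lemmas adapt arguments from [6] and [11].

**Lemma 3.1.**

(a) *If $\mathcal W_1,\dots,\mathcal W_h\subseteq\mathrm{pow}(E)$ are large, there are $W_i\in\mathcal W_i$ with $W_1\cap\dots\cap W_h=\emptyset$.*

(b) *From a rational $0<\delta\le1$ one can compute $j$ such that, whenever $\mathcal W\subseteq\mathrm{pow}(E)$ is not large, there are $V\subseteq K\subseteq E$ with $|K|\le j$ and $\Pr[W\in\mathcal W\mid W\cap K=V]\le\delta$.*

*Proof.* (a) Give each point an independent uniform index in $\{1,\dots,h\}$, and let $W_i'$ consist of the points whose index is not $i$. Each $W_i'$ has law $\mu_{\bar p}$, and their intersection is empty. By the union bound, with positive probability every $W_i'$ includes a member of $\mathcal W_i$.

(b) Let $\mathcal F$ be the upward closure of $\mathcal W$. By the mean value theorem, $I_q(\mathcal F)\le1/(\bar p-p)$ for some $q\in[p,\bar p]$. Also $\mu_q(\mathcal F)\le1-1/h$. Friedgut's theorem gives a collection $\mathcal F'$, depending on a set $K$ of computably bounded size, with $\mu_q(\mathcal F\mathbin\triangle\mathcal F')\le\delta/(2h)$.

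The complement of $\mathcal F'$ has $\mu_q$-measure at least $1/(2h)$, so $\mathcal F$ has relative measure at most $\delta$ in it. Hence, for some $V\subseteq K$, the $\mu_q$-probability of $\mathcal F$ given $W\cap K=V$ is at most $\delta$. Since $\mathcal F$ is upward closed, the same bound holds under $\mu_p$. Finally, $\mathcal W\subseteq\mathcal F$. ∎

Let $c$ be a colouring of $\mathrm{pow}(D)$. For $U\subseteq J\subseteq D$ and a colour $i$, define the *fibre*

$$\mathcal W_J(U,i)=\{W\subseteq D\setminus J:c(U\cup W)=i\}.$$

The *fibre of* a set $S\subseteq D$ is $\mathcal W_J(S\cap J,c(S))$.

**Lemma 3.2.** *From integers $\kappa,j_0$ and a rational $0<\eta<1$ one can compute $j_1$ with the following property. For every colouring of $\mathrm{pow}(D)$ with $\kappa$ colours, every $J_0\subseteq D$ of size at most $j_0$ extends to a set $J\subseteq D$ of size at most $j_1$ such that the fibre of a random set is large with probability at least $1-\eta$.*

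*Proof.* Put $\delta=\eta/(4\kappa)$ and $\lambda=\min(p,1-p)$, and take $j$ from Lemma 3.1(b). For random $S\subseteq D$, write

$$\alpha_J(U,i)=\mu_p(\mathcal W_J(U,i)),\qquad \Phi(J)=\mathbb E\sum_i\alpha_J(S\cap J,i)^2\in[0,1].$$

Start with $J=J_0$ and suppose that the conclusion fails. The fibre of $S$ has measure below $2\delta$ with probability at most $2\delta\kappa=\eta/2$. So the sets $U\subseteq J$ having a fibre that is not large and has measure at least $2\delta$ have total measure at least $\eta/2$.

For each such $U$, choose a colour $i_U$ giving such a fibre, and take $V_U\subseteq K_U$ from Lemma 3.1(b). Put $J'=J\cup\bigcup_UK_U$. Then $|J'|\le|J|+j2^{|J|}$, and

$$\Phi(J')-\Phi(J)=\sum_i\mathbb E\,\mathrm{Var}\big(\alpha_{J'}(S\cap J',i)\bigm| S\cap J\big).$$

Given $S\cap J=U$, the variable $\alpha_{J'}(S\cap J',i_U)$ has mean at least $2\delta$. Its mean on the event $S\cap K_U=V_U$ is at most $\delta$, and this event has probability at least $\lambda^j$. Its variance is therefore at least $\lambda^j\delta^2$.

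Replacing $J$ by $J'$ thus increases $\Phi$ by at least $\eta\lambda^j\delta^2/2$. This can happen only a computably bounded number of times. ∎

### 3.2 Types of intersections

Let $\psi$ be a $p$-tame normalized conjunction of width $m$, with collection variables among $A_1,\dots,A_s$. Let $\mathcal M=(D,M)$ be a finite model of $\psi$. Let $l$ be the greatest length of an enumeration in $\psi$, or $0$ if there is none. Choose $n>l$ bounding the lengths of all prefixes of individual quantifiers.

Consider the atoms of level 0 built from new variables $z_1,\dots,z_n$ and the free variables of $\psi$, with enumerations of length at most $l$. The *type* of a tuple in $D^n$ is the set of these atoms that it satisfies in $\mathcal M$. Shorter tuples are padded by repeating an entry. For $S\subseteq D$, let $\mathrm{tp}(S)$ be the set of types of the tuples in $S^n$. Types record membership in the values of free set variables, so

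$$\mathrm{tp}(S)=\mathrm{tp}(S')\ \Longrightarrow\ \mathrm{tp}(S\cap MX)=\mathrm{tp}(S'\cap MX)\qquad(X\text{ free in }\psi). \tag{2}$$

**Lemma 3.3.** *For rational $0<\eta<1$ there is $J_0\subseteq D$, of size bounded computably in $\psi$ and $\eta$, with the following property. Whenever $J_0\subseteq J\subseteq D$, there is $\mathcal G\subseteq\mathrm{pow}(D)$ with $\mu_p(\mathcal G)\ge1-\eta$ such that:*

(a) *whether $S\in\mathcal G$ depends only on $S\cap J$ and $\mathrm{tp}(S)$;*

(b) *$\mathrm{tp}(S)=\mathrm{tp}(S\cap J)$ whenever $S$ is an intersection of $t$ members of $\mathcal G$, with $1\le t\le\min(m,h-1)$.*

*Proof.* Suppose first that $p<1/2$ or $m\le1$. Only $t=1$ is relevant, so we take $\mathcal G=\{S:\mathrm{tp}(S)=\mathrm{tp}(S\cap J)\}$. To bound its measure we use a standard sparsification argument (cf. [19]).

*Claim.* For every family $\mathcal E$ of sets of size at most $n$ and every rational $\delta>0$, there is a set $K$, of size bounded computably in $n$ and $\delta$, such that with probability at most $\delta$ a random $S$ includes a member of $\mathcal E$ while $S\cap K$ does not.

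We argue by induction on $n$. If $\mathcal E=\emptyset$ or $\emptyset\in\mathcal E$, take $K=\emptyset$; this covers $n=0$. Otherwise choose $u$ with $(1-p^n)^u\le\delta$. If $\mathcal E$ has $u$ pairwise disjoint members, take their union. If it does not, the union $K_0$ of a maximal disjoint subfamily has fewer than $un$ points and meets every member. For each $V\subseteq K_0$, apply the induction hypothesis to

$$\{e\setminus K_0:e\in\mathcal E,\ e\cap K_0\subseteq V\},$$

obtaining $K_V$. Conditioning on $S\cap K_0$ shows that $K=K_0\cup\bigcup_VK_V$ works. This proves the claim.

For each type, apply the claim to the underlying sets of the tuples of that type, with $\delta$ equal to $\eta$ divided by the number of possible types. Let $J_0$ be the union of the resulting sets. Then $\mu_p(\mathcal G)\ge1-\eta$ for every $J\supseteq J_0$.

In the remaining case, $l=0$ and $1-p<1/(h-1)$. Partition $D$ into *regions* according to the atoms $z=x$ and $z\in X$, for $x,X$ free in $\psi$. Then $\mathrm{tp}(S)$ is determined by the numbers $\min(n,|S\cap R|)$, where $R$ ranges over the regions. Let $J_0$ contain $\min(L,|R|)$ points of each region, with $L$ to be chosen.

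Let $\mathcal G$ consist of the sets which, for each region $R\not\subseteq J$, omit at most $(|R\cap J|-n)/(h-1)$ points of $R\cap J$. Condition (a) is clear. Any $h-1$ members of $\mathcal G$ share at least $n$ points of each such $R\cap J$, which gives (b). Each such $R\cap J$ has at least $L$ points, and the expected proportion omitted is $1-p<1/(h-1)$. Chebyshev's inequality therefore gives $\mu_p(\mathcal G)\ge1-\eta$ for a computable $L$. ∎

### 3.3 The relativization

Colour each $S\subseteq D$ by

$$c(S)=\big(\{i:S\in MA_i\},\ \mathrm{tp}(S)\big). \tag{3}$$

Let $J$ and $\mathcal G$ be as in Lemma 3.3, and assume also that $\mathrm{tp}(J)=\mathrm{tp}(D)$. For free variables $x,X,Y$ of $\psi$, we then have

$$Mx\in J,\qquad MX\cap J=MY\cap J\Rightarrow MX=MY,\qquad |MX\cap J|<n\Rightarrow MX\subseteq J. \tag{4}$$

For the last implication, consider a tuple listing $\min(n,|MX|)$ distinct elements of $MX$.

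Call $U\subseteq J$ *small* if $|U|<n$, and *named* if $U=MX\cap J$ for a free variable $X$ of $\psi$. Call $S\subseteq D$ *regular* if $S\in\mathcal G$, the fibre of $S$ is large, and $S\cap J$ is neither small nor named.

**Definition 3.4.** A *representation* is a map $\rho:\mathrm{pow}(J)\to\mathrm{pow}(D)$ with $\rho(U)\cap J=U$ for all $U$, such that:

- $\rho(MX\cap J)=MX$ for every free set variable $X$ of $\psi$;
- if $U$ is not named, then $\rho(U)=U$ or $\rho(U)$ is regular.

The associated *relativized interpretation* $\mathcal M^*=(J,M^*)$ is given by

$$M^*x=Mx,\qquad M^*X=MX\cap J,\qquad M^*A_i=\{U\subseteq J:\rho(U)\in MA_i\},$$

for $x,X$ free in $\psi$ and $1\le i\le s$. Other variables receive arbitrary values.

**Lemma 3.5.** *For every representation, $\mathcal M^*\models\psi$.*

*Proof.* By (4) and the definition of regularity, $\rho(U)=U$ for small $U$. Together with (4), this shows that the atoms of $\psi$ without bound set variables have the same truth value in $\mathcal M$ and $\mathcal M^*$ when their individuals lie in $J$. So the literals of $\psi$ and its universal conjuncts of level 0 hold in $\mathcal M^*$.

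Consider a conjunct $(\forall Z_1)\dots(\forall Z_{m'})\varphi_1$ and sets $U_1,\dots,U_{m'}\subseteq J$. Call $U$ *moved* if it is not named and $\rho(U)\ne U$. For each distinct $U$ among the $U_j$ we choose a set $\widehat U\subseteq D$.

- If $U$ is not moved, put $\widehat U=\rho(U)$.
- If $U$ is moved, choose $\widehat U$ with $\widehat U\cap J=U$ and $c(\widehat U)=c(\rho(U))$. Then $\widehat U\in\mathcal G$, by Lemma 3.3(a).

If at least $h$ distinct $U_j$ are moved, we use Lemma 3.1(a) to make these choices so that $\bigcap_j\widehat U_j\subseteq J$. We claim that in all cases

$$\mathrm{tp}\Big(\bigcap_j\widehat U_j\Big)=\mathrm{tp}\Big(\bigcap_jU_j\Big). \tag{5}$$

If $h$ distinct sets are moved, or if $\widehat U_j=U_j$ for some $j$, the two intersections are equal. Otherwise every $U_j$ is named or moved, and at most $\min(m,h-1)$ distinct ones are moved. Let $S$ be the intersection of the $\widehat U_j$ with $U_j$ moved, or $D$ if there are none. Then $\mathrm{tp}(S)=\mathrm{tp}(S\cap J)$. Applying (2) to each remaining $\widehat U_j$ gives (5).

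Now compare $\mathcal M[\vec Z/\widehat U_1,\dots,\widehat U_{m'}]$ with $\mathcal M^*[\vec Z/U_1,\dots,U_{m'}]$. By construction they agree on the atoms $Z_i=Z_j$, $Z_j=X$ and $Z_j\in A_i$. For individuals in $J$, they agree on $x\in Z_j$. They also agree on $\{x_1,\dots,x_k\}=Z_j$, because $\widehat U_j=U_j$ when $U_j$ is small. So they agree on every atom of $\varphi_1$ whose individuals lie in $J$.

To show that they agree on a universal formula of level 0 inside $\varphi_1$, it is therefore enough to replace a counterexample $\vec u$ in the first interpretation by one lying in $J$. By (1), $\vec u$ lies in $\bigcap_j\widehat U_j$. If some $U_j$ is small, $\vec u$ already lies in $J$. Otherwise (5) gives a tuple $\vec v$ of the same type in $\bigcap_jU_j$. Both tuples satisfy all atoms $z_i\in Z_j$, and neither satisfies an atom $\{\dots\}=Z_j$. They agree on all other atoms, since they have the same type. Thus $\vec v$ is also a counterexample.

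The two interpretations hence agree on $\varphi_1$, and the first satisfies it. ∎

## 4 Collections intersecting in a hypergraph

An *$r$-graph* on a finite set $D$ is a set $H$ of $r$-element subsets of $D$, called *edges*. A collection $\mathcal A\subseteq\mathrm{pow}(D)$ is *$H$-intersecting* if $S\cap S'$ includes an edge for all $S,S'\in\mathcal A$.

Fix $1\le k<r$. The *incidence graph* of $H$ joins each edge to its $k$-element subsets. We call $H$ a *$k$-forest* if this graph has no cycle. In that case we root each component at a $k$-set. Every edge then has one parent, its other $k$-subsets are its children, and no $k$-set is a child of two edges.

We call $H$ *$g$-sparse* if any $t$ of its edges, with $1\le t\le g$, cover at least $(r-k)t+k$ points. This is a local version of being a $k$-forest. We will see that the two conditions have very different effects on $H$-intersecting collections.

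### 4.1 Hypergraphs without cycles

**Lemma 4.1.** *If the $r$-graph $H$ is a $1$-forest and $\mathcal A$ is $H$-intersecting, then $\mu_p(\mathcal A)\le1/\lfloor p^{1-r}\rfloor$.*

*Proof.* Put $u=\lfloor p^{1-r}\rfloor$. The children of each edge form a block of $r-1$ points, and these blocks are disjoint. We generate random sets $S_1,\dots,S_u$, each with law $\mu_p$, independently on each block and on the remaining points. On a block $B$, the events $B\subseteq S_i$ each have probability $p^{r-1}\le1/u$, so we can make them mutually exclusive. Then no two of the $S_i$ share an edge, and at most one lies in $\mathcal A$. Taking expectations gives $u\,\mu_p(\mathcal A)\le1$. ∎

At $p=1/2$ we need a bound that covers much denser hypergraphs. Put

$$\theta_j=\sup_{Q\ge0}\ Qe^{-Q/8}\min(1,Q^j/j!).$$

Then $\theta_j\to0$ as $j\to\infty$, because $Q^j/j!\to0$ uniformly on bounded intervals and $Qe^{-Q/8}\to0$ at infinity.

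**Lemma 4.2.** *Let $j\ge2$. If the $(2j+1)$-graph $H$ is a $(j+1)$-forest and $\mathcal A$ is $H$-intersecting, then $\mu_{1/2}(\mathcal A)\le\theta_j^{2/3}$.*

*Proof.* Let $D=\{1,\dots,N\}$, and identify sets with vectors in $\{-1,1\}^N$, where $1$ denotes membership. Assume $a=\mu_{1/2}(\mathcal A)>0$. Choose $Y$ uniformly from $\mathcal A$, and put

$$b_i=\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}],\qquad Q=\sum_ib_i^2 .$$

*Step 1: a bound on $Q$.* The chain rule for probabilities gives $\prod_i(1+b_iY_i)=1/a$. Moreover,

$$\mathbb E\big[(1+b_iY_i)^{-1/2}\bigm| Y_1,\dots,Y_{i-1}\big]=\tfrac12\big(\sqrt{1+b_i}+\sqrt{1-b_i}\big)\le1-b_i^2/8\le e^{-b_i^2/8}.$$

So the partial products of the factors $e^{b_i^2/8}(1+b_iY_i)^{-1/2}$ form a supermartingale, and

$$\mathbb E\,e^{Q/8}\le a^{-1/2}. \tag{6}$$

*Step 2: the edges through a point.* Fix $i\in D$. For an edge $e\ni i$, there are at least three ways to split $e\setminus\{i\}$ into two $j$-sets $P_e,P_e'$. In at most one of them is $P_e\cup\{i\}$ or $P_e'\cup\{i\}$ the parent of $e$. Choose a splitting in which both are children. As $e$ varies, the chosen $j$-sets are all distinct. Therefore

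$$\sum_{e\ni i}\ \prod_{x\in e\setminus\{i\}}|b_x|\ \le\ \frac12\sum_{e\ni i}\Big(\prod_{x\in P_e}b_x^2+\prod_{x\in P_e'}b_x^2\Big)\ \le\ \sum_{|P|=j}\ \prod_{x\in P}b_x^2\ \le\ \frac{Q^j}{j!}. \tag{7}$$

*Step 3: a perturbation of $Y$.* Given $Y$, *mark* each point $i$ independently, with probability $|b_i|/(1+|b_i|)$ if $b_iY_i>0$ and with probability $0$ otherwise. Call $i$ *blocked* if it is the largest point of an edge whose other points are all marked. By (7),

$$\Pr[i\text{ is blocked}\mid Y]\le\min(1,Q^j/j!). \tag{8}$$

Obtain $Y'$ from $Y$ by changing the sign at every marked point that is not blocked. No edge has all its signs changed, so $Y\cap(D\setminus Y')$ includes no edge. Hence $D\setminus Y'\notin\mathcal A$. Thus $Y'$ takes at most $(1-a)2^N$ values, and its entropy satisfies

$$\mathrm{Ent}(Y')\le N\ln2+\ln(1-a)\le N\ln2-a. \tag{9}$$

*Step 4: a lower bound on the entropy.* Condition on $Y_1,\dots,Y_{i-1}$ and on the marks of the points before $i$. These data determine $Y_1',\dots,Y_{i-1}'$, the number $b_i$, and whether $i$ is blocked. The probability of marking $x$ depends only on $Y_1,\dots,Y_x$, so the conditional mean of $Y_i$ is still $b_i$.

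If $i$ is not blocked, then $Y_i'$ is conditionally uniform, since

$$\frac{1+|b_i|}2\Big(1-\frac{|b_i|}{1+|b_i|}\Big)=\frac12 .$$

If $i$ is blocked, $Y_i'$ has conditional mean $b_i$. Its conditional entropy is then at least $\ln2-b_i^2$, by the inequality $\ln(1+x)\le x$. The chain rule for entropy and (8) give

$$\mathrm{Ent}(Y')\ \ge\ N\ln2-\mathbb E\sum_{i\text{ blocked}}b_i^2\ \ge\ N\ln2-\mathbb E\big[Q\min(1,Q^j/j!)\big].$$

Combining this with (9) and (6), we obtain $a\le\theta_j\,\mathbb E\,e^{Q/8}\le\theta_ja^{-1/2}$. ∎

### 4.2 Hypergraphs without short cycles

The next lemma is an instance of Krivelevich's deletion argument [15], which uses the Erdős–Tetali bound [8].

**Lemma 4.3.** *Fix $1\le k<r$, $g\ge2$ and $0<\gamma<1$. For all large $N$ there is a $g$-sparse $r$-graph on $N$ points in which every set of $v=\lceil\gamma N^{(r-k)/(r-1)}\rceil$ points includes an edge.*

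*Proof.* Select each $r$-set independently with probability $\pi=N^{k-r}(\ln N)^2$. Call a family of $t$ $r$-sets *bad* if $2\le t\le g$ and it covers fewer than $(r-k)t+k$ points. Among the selected edges, take a maximal system of pairwise edge-disjoint bad families and delete all their edges. The remaining $r$-graph is $g$-sparse.

Fix a $v$-set $S$. The expected number of selected edges inside $S$ is

$$\nu=\binom vr\pi=\Theta\big(v(\ln N)^2\big).$$

By Chernoff's bound, there are fewer than $\nu/2$ of them with probability at most $e^{-\nu/8}$.

A given $r$-set belongs to $O(N^{(r-k)(t-1)-1})$ bad families of size $t$. So the expected number of selected bad families with an edge inside $S$ is

$$\nu'=\nu\cdot O\big((\ln N)^{2g}/N\big)=o(\nu).$$

Put $u=\lceil\nu/(2g)\rceil$. Edge-disjoint families are selected independently. For large $N$, the probability that there are $u$ pairwise edge-disjoint such families is therefore at most $(\nu')^u/u!\le(e\nu'/u)^u\le e^{-u}$.

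If neither event occurs, $S$ retains an edge. There are at most $N^v$ choices of $S$, and $N^v(e^{-\nu/8}+e^{-u})\to0$. ∎

**Corollary 4.4.** *For every $1/2\le p<1$ and $\delta>0$ there are $1\le k<r$ such that:*

(a) *if an $r$-graph $H$ is a $k$-forest, every $H$-intersecting collection has $\mu_p$-measure at most $\delta$;*

(b) *for every $g\ge2$, some $g$-sparse $r$-graph $H$ has an $H$-intersecting collection of $\mu_p$-measure at least $1/3$.*

*Proof.* For $p>1/2$, take $k=1$ and $r$ large. For $p=1/2$, take $(r,k)=(2j+1,j+1)$ with $j$ large. Lemmas 4.1 and 4.2 give (a).

For (b), take $H$ from Lemma 4.3. The collection $\{S:|S|\ge(N+v)/2\}$ is $H$-intersecting, since any two of its members share at least $v$ points. If $p>1/2$, then $v=\lceil\gamma N\rceil$. Choosing $\gamma<2p-1$, the measure of the collection tends to $1$. If $p=1/2$, then $v=\lceil\gamma\sqrt N\rceil$. The measure tends to the probability that a standard normal variable exceeds $\gamma$, which is greater than $1/3$ for $\gamma=1/10$. ∎

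## 5 The approximation problem for $\mathrm{3LQST}_0^R$-formulae

### 5.1 A small model property with measures

**Theorem 5.1.** *Fix a rational $p\in(0,1)$. From a $p$-tame formula $\psi$ and a rational $\varepsilon>0$ one can compute $N$ with the following property. For every finite model $(D,M)$ of $\psi$ there is a model $(J,M^*)$ of $\psi$ with $|J|\le N$ and*

$$|\mu_p(M^*A)-\mu_p(MA)|\le\varepsilon$$

*for every collection variable $A$ of $\psi$. In particular, $\mathrm{ex}_p$ is approximable on $p$-tame formulae.*

*Proof.* Let $A_1,\dots,A_s$ be the collection variables of $\psi$. By the reduction in Section 2, we may assume that $\psi$ is a normalized conjunction. Assume $\varepsilon<1$ and put $\eta=\varepsilon/4$.

For a set $J$, write $\omega_J=\max(p,1-p)^{|J|}$. This bounds the probability of any one subset of $J$. The number of named sets is bounded in terms of $\psi$. So we can compute $L_0$ such that, whenever $|J|\ge L_0$, we have $s\omega_J<\eta^2$ and the small or named subsets of $J$ have total measure at most $\eta$. If $|D|<L_0$, the given model is already small enough.

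Otherwise, take $J_0$ from Lemma 3.3. Add the entries of one tuple of each type realized in $D$, and add further points if needed to reach size $L_0$. Extend the result to $J$ by Lemma 3.2, using the colouring (3). The size of $J$ is bounded computably in $\psi$ and $\varepsilon$. We have $\mathrm{tp}(J)=\mathrm{tp}(D)$, and a random subset of $D$ is regular with probability at least $1-3\eta$.

For each $U\subseteq J$, independently choose a random $W_U\subseteq D\setminus J$. Define a representation by

$$\rho(U)=\begin{cases}MX&\text{if }U=MX\cap J\text{ is named},\\ U\cup W_U&\text{if }U\cup W_U\text{ is regular},\\ U&\text{otherwise.}\end{cases}$$

By Lemma 3.5, every outcome gives a model $\mathcal M^*$ of $\psi$.

When $U$ is also random, $U\cup W_U$ has law $\mu_p$ on $\mathrm{pow}(D)$. Hence the expectation of $\mu_p(M^*A_i)$ is within $3\eta$ of $\mu_p(MA_i)$. By independence, its variance is at most $\sum_U\mu_p(\{U\})^2\le\omega_J$. By Chebyshev's inequality, the probability that one of the $s$ measures is more than $\eta$ from its expectation is at most $s\omega_J/\eta^2<1$. Some outcome therefore gives the required model.

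To approximate $\mathrm{ex}_p(\psi,A)$, inspect all models with at most $N$ points and return the largest measure of $A$ found, or $0$ if there is no model. ∎

### 5.2 Undecidability for $p\ge1/2$

A *tiling system* $\mathcal T$ consists of a finite set of tiles, horizontal and vertical compatibility relations, and two tiles $t_0,t_1$. It is *solvable* if, for some $a_1,a_2\ge1$, the rectangle $\{0,\dots,a_1\}\times\{0,\dots,a_2\}$ has a compatible tiling with $t_0$ at $(0,0)$ and $t_1$ at $(a_1,a_2)$. Solvability is undecidable, by the standard encoding of Turing machines (see [7]): the two corner tiles force a frame, inside which the rows describe a halting computation.

Fix $1\le k<r$. We construct a formula $\sigma_{\mathcal T}$ with collection variables $H_i$, $F_i$, $L_{i,c}$ and $B_t$, where $i\in\{1,2\}$, $c\in\mathbb Z/3\mathbb Z$ and $t$ is a tile. We regard the $r$-element members of $H_i$ as the edges of an $r$-graph. Two of its edges are *adjacent* if they share exactly $k$ points.

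For $i=1,2$, the formula imposes the following conditions on all edges $e,f,f',f''$ of $H_i$.

- **(H0)** The set $e\cup f$ belongs to exactly one $L_{i,c}$.

Denote this $c$ by $\ell(e,f)$. Write $f\to_ef'$ if $f,f'$ are adjacent and $\ell(e,f')=\ell(e,f)+1$. Say that $f$ is *far from* $e$ if $e\cup f\in F_i$.

- **(H1)** Distinct edges share at most $k$ points.
- **(H2)** If $f$ is adjacent to $e$, then $e\to_ef$.
- **(H3)** If $f\to_ef'$, the edge $f'$ is not far from $e$, and $f''$ is adjacent to $f'$ with $f'\cap f''\ne f\cap f'$, then $f'\to_ef''$.

It also imposes the following conditions on all edges $e_1,f_1,f_1'$ of $H_1$ and $e_2,f_2,f_2'$ of $H_2$.

- **(T0)** The set $e_1\cup f_1\cup e_2\cup f_2$ belongs to exactly one $B_t$. Denote this $t$ by $\tau(e_1,f_1;e_2,f_2)$.
- **(T1)** $\tau(e_1,e_1;e_2,e_2)=t_0$.
- **(T2)** If $f_1\to_{e_1}f_1'$, then $\tau(e_1,f_1;e_2,f_2)$ and $\tau(e_1,f_1';e_2,f_2)$ are horizontally compatible. Likewise, $f_2\to_{e_2}f_2'$ implies vertical compatibility.
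- **(T3)** If $f_1$ is far from $e_1$ and $f_2$ is far from $e_2$, then $\tau(e_1,f_1;e_2,f_2)=t_1$.

All these conditions are universal formulae of level 0. An edge is given by $r$ distinct individuals whose enumeration belongs to $H_i$. A union of edges is the enumeration obtained by concatenation. Conditions on intersections are propositional combinations of equalities. The enumerations used have length at most $4r$.

**Lemma 5.2.** *If $\sigma_{\mathcal T}$ has a finite model in which neither $H_1$ nor $H_2$ is a $k$-forest, then $\mathcal T$ is solvable.*

*Proof.* Take a cycle in the incidence graph of $H_i$, and list the edges of $H_i$ on it as $e=f_0,f_1,\dots,f_u=e$. By (H1), consecutive edges are adjacent, and their intersections are the distinct $k$-sets on the cycle.

By (H2), $f_0\to_ef_1$. By (H3), for $1\le x<u$ the relation $f_{x-1}\to_ef_x$ implies $f_x\to_ef_{x+1}$ unless $f_x$ is far from $e$. We cannot have $f_{u-1}\to_ee$, because (H2) gives $e\to_ef_{u-1}$ and $1\ne-1$ in $\mathbb Z/3\mathbb Z$. So there is a chain $f_0\to_e\dots\to_ef_a$, with $a\ge1$, whose last edge is far from $e$.

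Let $f^i_0,\dots,f^i_{a_i}$ be such a chain in $H_i$, for $i=1,2$. By (T1)–(T3), the map $(x,y)\mapsto\tau(f^1_0,f^1_x;f^2_0,f^2_y)$ solves $\mathcal T$. ∎

**Lemma 5.3.** *If $\mathcal T$ is solvable, there is $g\ge2$ such that any two $g$-sparse $r$-graphs on disjoint subsets of a finite universe are the values of $H_1,H_2$ in a model of $\sigma_{\mathcal T}$ on that universe.*

*Proof.* Let $t(x,y)$ be a solution with parameters $a_1,a_2$, and put $g=2\max(a_1,a_2)+2$. Paths, connectedness and distance in $H_i$ refer to adjacency of edges. We first observe:

> $(*)$ If $\mathcal C\subseteq H_i$ is connected and has fewer than $g$ edges, then every edge of $H_i$ outside $\mathcal C$ has at most $k$ points in $\bigcup\mathcal C$.

Indeed, a connected family of $u$ edges covers at most $(r-k)u+k$ points. An edge violating $(*)$ would add fewer than $r-k$ points, contrary to sparseness. The case $u=1$ gives (H1).

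Let $d_i(e,f)$ be the minimum of $a_i$ and the distance from $e$ to $f$. We claim that $d_i(e,f)$ depends only on $e\cup f$. Suppose that $e\cup f=e'\cup f'$. There is nothing to prove if both distances are at least $a_i$, or if $e=f$. Otherwise we may assume that $e\ne f$ and that they are joined by a shortest path $\mathcal C$ of length less than $a_i$. By $(*)$, both $e'$ and $f'$ belong to $\mathcal C$. The family $\mathcal C\setminus\{e\}$ is connected, so by $(*)$ it does not cover $e$. Hence $e\in\{e',f'\}$, and similarly $f\in\{e',f'\}$. This proves the claim.

Since the two hypergraphs lie on disjoint sets of points, we can therefore choose $L_{i,c}$, $F_i$ and $B_t$ so that (H0) and (T0) hold and

$$\ell(e,f)=d_i(e,f)\bmod3,\qquad f\text{ is far from }e\iff d_i(e,f)=a_i,$$

$$\tau(e_1,f_1;e_2,f_2)=t\big(d_1(e_1,f_1),\,d_2(e_2,f_2)\big).$$

For adjacent $f,f'$, the numbers $d_i(e,f)$ and $d_i(e,f')$ differ by at most one. So $f\to_ef'$ holds exactly when $d_i(e,f')=d_i(e,f)+1$. This gives (H2) and (T1)–(T3).

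Suppose that (H3) fails. Then $d_i(e,f)<d_i(e,f')<a_i$ and $d_i(e,f'')\le d_i(e,f')$. Shortest paths from $e$ to $f$ and from $e$ to $f''$ avoid $f'$. Together they form a connected family of fewer than $g$ edges. This family covers the two distinct $k$-sets $f\cap f'$ and $f'\cap f''$, hence more than $k$ points of $f'$. This contradicts $(*)$. ∎

**Theorem 5.4.** *Fix $1/2\le p<1$ and $0<\varepsilon<1/2$. No algorithm distinguishes the pairs $(\psi,A)$ with $\mathrm{ex}_p(\psi,A)\le\varepsilon$ from those with $\mathrm{ex}_p(\psi,A)\ge1-\varepsilon$. This holds even for formulae of width two whose enumerations have length bounded by a constant depending only on $p$ and $\varepsilon$.*

*Proof.* Choose $w$ with $(8/9)^w\le\varepsilon$, and take $r,k$ from Corollary 4.4 with $\delta=\varepsilon/w$. Let $\mathrm{Int}(A,H)$ be the formula

$$(\forall Z_1)(\forall Z_2)\Big(Z_1\in A\wedge Z_2\in A\ \rightarrow\ \neg(\forall z_1)\dots(\forall z_r)\,\neg\chi\Big),$$

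where $\chi$ is

$$\bigwedge_i(z_i\in Z_1\wedge z_i\in Z_2)\ \wedge\ \bigwedge_{i<j}z_i\ne z_j\ \wedge\ \{z_1,\dots,z_r\}\in H.$$

This formula satisfies (1), and it says that $A$ is $H$-intersecting.

Given $\mathcal T$, take $w$ copies $\sigma^1_{\mathcal T},\dots,\sigma^w_{\mathcal T}$ of $\sigma_{\mathcal T}$ with disjoint sets of variables. Let $\psi_{\mathcal T}$ be

$$\bigwedge_{u=1}^w\Big(\sigma^u_{\mathcal T}\wedge\mathrm{Int}(A_u,H_1^u)\wedge\mathrm{Int}(A_u,H_2^u)\Big)\ \wedge\ (\forall Z)\Big(Z\in A\leftrightarrow\bigvee_{u=1}^wZ\in A_u\Big).$$

It is computable from $\mathcal T$, has width two, and has enumerations of length at most $4r$.

Suppose that $\mathcal T$ is not solvable. By Lemma 5.2, in every finite model and for every $u$, one of $H_1^u,H_2^u$ is a $k$-forest. Corollary 4.4(a) gives $\mu_p(MA_u)\le\varepsilon/w$. Hence $\mathrm{ex}_p(\psi_{\mathcal T},A)\le\varepsilon$.

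Suppose that $\mathcal T$ is solvable, and take $g$ from Lemma 5.3. Corollary 4.4(b) gives a $g$-sparse $r$-graph $H$ on a set $V$ and an $H$-intersecting collection $\mathcal A$ of measure at least $1/3$. Let $D$ be the union of $2w$ disjoint copies $V_i^u$ of $V$. Interpret $H_i^u$ as the corresponding copy of $H$, and satisfy each $\sigma^u_{\mathcal T}$ by Lemma 5.3.

Let $MA_u$ consist of the sets whose traces on $V_1^u$ and $V_2^u$ both belong to the corresponding copies of $\mathcal A$, and let $MA=\bigcup_uMA_u$. This is a model of $\psi_{\mathcal T}$. The events $MA_u$ are independent, and each has probability at least $1/9$. Therefore

$$\mu_p(MA)\ge1-(8/9)^w\ge1-\varepsilon .$$

An algorithm distinguishing the two cases would thus decide solvability. ∎

Theorems 5.1 and 5.4 together give the classification announced in the introduction.

**Corollary 5.5.** *Let $p\in(0,1)$ be rational and let $m\ge1$. The following are equivalent.*

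(a) *$p<1/2$ or $m=1$.*

(b) *The formulae of width at most $m$ have the small model property with measures of Theorem 5.1, with a computable bound.*

(c) *$\mathrm{ex}_p$ is approximable on the formulae of width at most $m$.*

*Moreover, if $p>1/2$ and $1/(1-p)$ is not an integer, then $\mathrm{ex}_p$ is approximable on the formulae without finite enumerations, but not on all formulae.* ∎

## 6 Conclusions and future work

We have determined the rational biases at which the small model property of $\mathrm{3LQST}_0^R$ extends effectively to the measures of collections. Below one half, every extremal measure definable in the language can be approximated by a finite search. From one half upwards, no algorithm gives a nontrivial additive approximation, although satisfiability remains decidable.

Several questions are not settled here. Our results do not cover formulae of arbitrary width without finite enumerations at $p=\frac12,\frac23,\frac34,\dots$. Theorem 5.4 excludes one algorithm for all formulae, but it does not exhibit a single formula whose extremal measure is a noncomputable real. We also do not know whether enumerations of length two suffice for undecidability. Finally, Lemma 3.2 makes the bound in Theorem 5.1 of tower type, and it would be useful to know whether an elementary bound holds.
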